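\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\J}{\mathscr{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{document}

\title{Optimal Randomized Stepped Wedge Designs for Clusters of Unequal Size with Decaying Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal Stepped Wedge Designs (SWDs) are known explicitly when the correlation within a cluster is exchangeable. When the correlation decays with time they have been found numerically, even for clusters of equal size. This paper determines the optimal allocation proportions for a constant treatment effect, four or more periods, and any known autocovariance that is a mixture of geometric decays. The optimum uses one unbroken central block of sequences and solves a linear system. For the exponential decay model it is given in closed form, as a truncated sum of two hyperbolic sines. These results are then applied to clusters of unequal size. With Gaussian errors, a lower bound is found for the variance over all randomization schemes and all estimators that remain unbiased when clusters have their own time trends. As the number of clusters of bounded size increases, the bound is attained by randomizing each cluster according to the optimum for its own size. When the randomization ignores size, the expected precision is found exactly, and the whole numbers of clusters which maximize it are given by one minimum cut.
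\end{abstract}
Key words {\it Autocorrelation; Cluster randomized trial; Exponential decay; Optimal design; Randomization; Stepped wedge design.}

\section{Introduction}
In a Stepped Wedge Design (SWD) each of $C$ clusters is observed for $T$ periods and moves once, irreversibly, from control to intervention. Sequence $\ell$ gives the intervention in the last $\ell$ periods. The classic design uses sequences $1,\ldots,T-1$, and sometimes the constant sequences $0$ and $T$ are also allowed. The design problem is to allocate clusters to sequences so that the treatment effect, $\theta$, is estimated as precisely as possible.

For equal cluster sizes and the exchangeable model of Hussey and Hughes (2007), Lawrie et al.\ (2015) showed that the inner sequences should receive equal proportions of the clusters, with more on the two outer sequences. Girling and Hemming (2016), Li et al.\ (2018) and Zhan et al.\ (2018) treated constant sequences, closed cohorts and whole numbers of clusters. Xiong et al.\ (2024) give related results for staggered rollouts with lagged effects. The explicit optima recently found for incomplete designs (Hooper and Girling, 2026; Pain and Singh, 2026) also have a common correlation between periods.

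Real trials depart from this setting in two ways. First, correlation often decays with the separation between periods (Kasza et al., 2019). Optimal designs under decay have been computed by Moerbeek (2023) and Watson et al.\ (2023), and for two or three sequences by Hooper and Copas (2021) and Hooper et al.\ (2024). Watson et al.\ note that the methods which yield explicit solutions do not extend to such models. Second, clusters differ in size, and the effect of this on precision has been studied by Girling (2018) and Harrison et al.\ (2020). Matthews (2020) found approximately optimal allocations of unequal clusters under the exchangeable model. He judged that his method was unlikely to cope with autocorrelated errors, and he pointed out that trialists would want to keep some randomization.

The present paper addresses both points. It assumes that $T\ge4$, that the treatment effect is constant, and that the autocovariance is a known mixture of geometric decays. Theorem~\ref{th:gen} finds the optimal proportions for equal clusters under every such model, and Theorem~\ref{th:exp} gives them in closed form for the model of Kasza et al. Theorem~\ref{th:size} shows that the same formulae give the asymptotically optimal randomization of unequal clusters, when the estimator must be unbiased whatever the time trends of the individual clusters. Theorem~\ref{th:blind} deals exactly with randomization that ignores size. The general result needs no explicit inverse of the dispersion matrix. It rests on inequalities obtained by representing that matrix as a planar electrical network.

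Section~\ref{s:prec} sets out the model and the criterion, and Section~\ref{s:opt} states the results. Numerical examples, practical matters and closed cohorts occupy Sections~\ref{s:num} to \ref{s:coh}, and limitations are discussed in Section~\ref{s:disc}. Proofs are in the Appendices.

\section{Expression for the precision of $\widehat\theta$}\label{s:prec}
\subsection{Decaying dispersion matrices}
Cluster $i$ supplies $N_i$ individuals in each period, and $N=\sum N_i$. Let $D_\ell$ be the vector of treatment indicators for sequence $\ell$, and put $X_i=D_\ell$ if cluster $i$ is allocated to that sequence. The permitted sequences are $m_0,\ldots,T-m_0$, where $m_0=1$ for the classic design and $m_0=0$ if constant sequences are allowed. The vector of cluster-period means is
\begin{equation}\label{model}
Y_i=\beta+\theta X_i+e_i,\qquad \var(e_i)=V(N_i),\qquad V(n)=G+n^{-1}\Sigma ,
\end{equation}
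for $i=1,\ldots,C$, $C\ge2$. Here $\beta$ holds the $T$ period effects and the $e_i$ are independent with mean zero.

Call a matrix with elements $c_{|j-k|}$ \emph{decaying} if
\[
c_j=\int_{[0,1]}r^j\,\nu(dr)
\]
for a finite non-negative measure $\nu$, with $0^0=1$. Mass at $r=0$ represents independent errors, and mass at $r=1$ an effect that persists throughout the trial. It is assumed that $G$ and $\Sigma$ are decaying, that $\Sigma$ is positive definite, and that $V(n)$ has $c_1>0$.

Write $\Phi(r)$ for the matrix with elements $r^{|j-k|}$. The exponential decay model has $G=\tau^2\Phi(r)$ and $\Sigma=\sigma_e^2I_T$, and $r=1$ gives the model of Hussey and Hughes. As in Matthews (2020), put $\lambda=\sigma_e^2/\tau^2$. Nested exchangeable models, and sums of several autoregressions, also satisfy the assumptions.

\subsection{Precision in terms of sequence allocations}
Put $M(n)=V(n)^{-1}$, $M_i=M(N_i)$ and $M_+=\sum M_i$. For a given allocation, the precision of the generalized least squares estimator is
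\begin{equation}\label{info}
\I=\var(\widehat\theta)^{-1}=\sum X_i^TM_iX_i-\Big(\sum M_iX_i\Big)^TM_+^{-1}\Big(\sum M_iX_i\Big),
\end{equation}
which is zero when $\theta$ is not estimable.

Let $K=(k_\ell)$ be a probability distribution on the permitted sequences. Put $F=\sum k_\ell D_\ell$, so that $F_t$ is the proportion treated in period $t$. For positive definite $M$ define
\begin{equation}\label{crit}
\V_M(K)=\sum_\ell k_\ell(D_\ell-F)^TM(D_\ell-F)=K^T\Xi K ,
\end{equation}
where $\Xi_{ab}=\tfrac12d(a,b)$ and $d(a,b)=(D_a-D_b)^TM(D_a-D_b)$. If every cluster has size $n$ and a proportion $k_\ell$ is on sequence $\ell$, then $\I=C\V_{M(n)}(K)$.

The problems for unequal clusters will also reduce to maximizing \eqref{crit}. Accordingly, let $\mathscr M$ be the set of finite positive combinations of inverses of positive definite decaying matrices with $c_1>0$.

\section{Optimal designs}\label{s:opt}
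\subsection{General decaying correlation}
The difficulty in maximizing \eqref{crit} is to know which $k_\ell$ vanish. Let $\Xi_{(m)}$ be the submatrix of $\Xi$ for sequences $m,\ldots,T-m$, and on these sequences define
\begin{equation}\label{window}
K_{(m)}=\frac{\Xi_{(m)}^{-1}1}{1^T\Xi_{(m)}^{-1}1}.
\end{equation}

\begin{theorem}\label{th:gen}
Let $M\in\mathscr M$, $T\ge4$ and $m_0\in\{0,1\}$. Then $\V_M$ has a unique maximizer $K^*$, and $k^*_\ell=k^*_{T-\ell}$. There is an integer $m^*$, with $m_0\le m^*\le T/4$, such that
\[
k^*_\ell>0\quad\text{if and only if}\quad m^*\le\ell\le T-m^* .
\]
The integer $m^*$ is the smallest $m\ge m_0$ for which all the elements of $K_{(m)}$ are positive. On its support $K^*=K_{(m^*)}$, and the maximum is $(1^T\Xi_{(m^*)}^{-1}1)^{-1}$.
\end{theorem}

The proof is in Appendices A and B. The theorem says that an optimal rollout may start late and finish early, but it never pauses. If $T\le7$ it uses every sequence of the classic design.

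It is not enough for the correlations to be non-negative and non-increasing. When $T=4$ and $m_0=1$, maximizing \eqref{crit} directly gives
\begin{equation}\label{four}
k_2^*=\max\{0,\,-M_{23}/(M_{22}-M_{23})\}.
\end{equation}
The positive definite matrix with $(c_0,c_1,c_2,c_3)=(1,0.6,0.6,0)$ has $M_{23}>0$, so its optimum omits the middle sequence.

\subsection{Exponential decay}
In this model $V(n)$ is proportional to $I_T+\gamma\Phi(r)$, where $\gamma=n/\lambda$. For $0<r<1$ define positive numbers $\alpha,\mu,\vartheta$ by
\[
r=e^{-\alpha},\qquad \cosh\mu=\cosh\alpha+\gamma\sinh\alpha,\qquad
\tanh\vartheta=\frac{\tanh(\alpha/2)}{\tanh(\mu/2)} .
\]
Put $g=2\gamma\sinh\alpha$, $\psi=\tfrac12\mu T+\vartheta$ and
\[
\chi=\frac{\cosh\mu-\cosh\alpha}{\cosh\mu-1},\qquad
\eta=\frac{\cosh\mu-\cosh\alpha}{\cosh2\mu-\cosh\alpha},\qquad
B=\frac{\chi(1-\eta)}{\sinh2\psi}.
\]
Let $z_t=t-\tfrac12(T+1)$ be centred time, let $u_t=\cosh(\psi+\mu z_t)$, and write $\phi(s)=\sinh\{\tfrac12s(T+1)\}-r\sinh\{\tfrac12s(T-1)\}$. Finally, set
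\begin{equation}\label{Am}
A_m=\frac{u_1\chi\{1-r+\eta\,\phi(2\mu)/\sinh2\psi\}+g\sum_{j=1}^mu_j\{1-B\sinh(2\mu|z_j|)\}}
{u_1\phi(\alpha)+g\sum_{j=1}^mu_j\sinh(\alpha|z_j|)} .
\end{equation}

\begin{theorem}\label{th:exp}
Let $M$ be a positive multiple of $\{I_T+\gamma\Phi(r)\}^{-1}$, with $\gamma>0$, $0<r<1$ and $T\ge4$. Put $A=\min\{A_m:m_0\le m\le T/4\}$. The optimal proportion treated in period $t$ is
\begin{equation}\label{closed}
F^*_t=\tfrac12+\tfrac12\big[A\sinh(\alpha z_t)+B\sinh(2\mu z_t)\big]_{-1}^{1},\qquad m_0<t\le T-m_0,
\end{equation}
where $[\,\cdot\,]_{-1}^1$ denotes truncation to $[-1,1]$. The integer $m^*$ is the largest $m$ attaining the minimum. For $m^*<\ell<T-m^*$,
\begin{equation}\label{inner}
k^*_\ell=A\sinh(\tfrac12\alpha)\cosh\{\alpha(\ell-\tfrac12T)\}+B\sinh\mu\,\cosh\{2\mu(\ell-\tfrac12T)\},
\end{equation}
and these proportions increase strictly with $|\ell-\tfrac12T|$.
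\end{theorem}

The proof is in Appendix C. Thus the constant inner proportion $\gamma/(1+\gamma T)$ of Lawrie et al.\ is replaced by a U-shaped profile. This accords with the concentration on early and late sequences found numerically by Moerbeek (2023). The outermost permitted sequences are used if, and only if,
\begin{equation}\label{thresh}
A_{m_0}\sinh(\alpha z_{T-m_0})+B\sinh(2\mu z_{T-m_0})<1 .
\end{equation}

Ignoring decay can be costly. If $T\to\infty$ with $r<1$ and $\gamma$ fixed, the efficiency of the design that would be optimal for $r=1$ tends to $2/3$: see Appendix C.

\subsection{Randomization which depends on cluster size}
An allocation chosen to maximize \eqref{info} relies on large and small clusters having the same period effects. Consider allocation $D1$ of Matthews (2020), which has $T=5$ and $\lambda=50$, with two clusters of size 20 on each outer sequence and two of size 10 on each inner sequence. Suppose the large clusters have an additional trend $\delta z_t$. Direct calculation shows that $\widehat\theta$ then has bias $-16\delta/35$, and permuting clusters of the same size does not change this.

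To make precise the protection that randomization should give, consider the wider model
\begin{equation}\label{wide}
Y_i=\beta_i+\theta X_i+e_i ,
\end{equation}
in which $\beta_1,\ldots,\beta_C$ are arbitrary fixed vectors. A \emph{randomization scheme} is any distribution on the allocations, independent of the errors. It may use the $N_i$, and it may be stratified or otherwise restricted. An estimator $\widetilde\theta$, not necessarily linear, is \emph{randomization-unbiased} if $\expect(\widetilde\theta)=\theta$ for all $\theta,\beta_1,\ldots,\beta_C$. Moments of $\widetilde\theta$ are taken over both the allocation and the errors.

Let $K_i^*$ be the optimum of Theorem~\ref{th:gen} for $M=M_i$, and put
\[
\J=\sum_{i=1}^C\V_{M_i}(K_i^*),\qquad p_{\max}=\max_iN_i/N .
\]

\begin{theorem}\label{th:size}
Suppose the assumptions of Section~\ref{s:prec} hold, with $G$ and $\Sigma$ known.
\begin{enumerate}
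\item[(a)] If the errors are Gaussian then, for every randomization scheme, every randomization-unbiased estimator has $\var(\widetilde\theta)\ge\J^{-1}$ at every parameter value. Equality requires the sequence of each cluster $i$ to have distribution $K_i^*$.
\end{enumerate}
Now let the clusters be allocated independently, cluster $i$ according to $K_i^*$.
\begin{enumerate}
\item[(b)] For each $\theta_0$ there is a randomization-unbiased estimator which, under \eqref{model} with $\theta=\theta_0$ and any $\beta$, has variance at most $\{(1-p_{\max})\J\}^{-1}$.
\item[(c)] Let $C\to\infty$ with $T,G,\Sigma$ fixed and the $N_i$ bounded. There are randomization-unbiased estimators with $\J\var(\widetilde\theta)\to1$ under \eqref{model}, for every $\theta$ and $\beta$.
\item[(d)] The usual estimator $\widehat\theta$ has $\expect(\I)\ge(1-p_{\max})\J$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. Each cluster should therefore be randomized as if all the others were of its size. Under exponential decay, the probability that cluster $i$ is treated in period $t$ is \eqref{closed} with $\gamma=N_i/\lambda$. For $r=1$ the expected proportion of individuals on an inner sequence is $\sum N_i^2/\{N(\lambda+N_iT)\}$, which is the quantity $W$ of Matthews (2020).

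For a fixed scheme, the bound behind (a) is an analogue of those of Godambe and Joshi (1965) and Chamberlain (1992). The estimator in (b) combines the centred regressor of Robinson (1988) with leave-one-out adjustment, as in Wu and Gagnon-Bartsch (2018). What is added here is the optimization over schemes and its explicit solution.

\subsection{Randomization which ignores cluster size}
Often the numbers $Ck_\ell$ of clusters on the sequences are fixed, and all allocations with these numbers are equally likely. Define \emph{effective sizes} $\widetilde n_1,\ldots,\widetilde n_{C-1}$ as the reciprocals of the zeros, counted with multiplicity, of the derivative of $\prod_i(x-N_i^{-1})$.

\begin{theorem}\label{th:blind}
Under the assumptions of Section~\ref{s:prec} and this randomization,
\begin{equation}\label{blind}
\expect(\I)=\frac{C}{C-1}\V_{\widetilde M}(K),\qquad \widetilde M=\sum_{j=1}^{C-1}M(\widetilde n_j)\in\mathscr M .
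\end{equation}
Hence Theorem~\ref{th:gen} gives the proportions which maximize the right-hand side. The maximum subject to every $Ck_\ell$ being an integer is given by one minimum cut in a graph with $CT+2$ vertices.
\end{theorem}

The proof is in Appendix D. With equal sizes $\I$ is not random, so the theorem gives an exactly optimal design in time polynomial in $C$ and $T$. This carries over to decaying correlation the exact optimization achieved by Girling and Hemming (2016) in the exchangeable case. For that case, averaging over the randomization was used by Harrison et al.\ (2020).

\section{Some numerical results}\label{s:num}
\subsection{The RRT trial}
The renal replacement therapy (RRT) trial considered by Matthews (2020) has $T=4$, $\lambda=9$ and clusters of sizes 6, 6, 6, 4, 4 and 2. Table~\ref{t:rrt} gives the optimal probability of the middle sequence, from \eqref{four}. The remainder is shared equally by sequences 1 and 3. Here both smaller size and faster decay move a cluster towards the outer sequences.

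\begin{table}[ht]
\centering
\caption{Optimal probability of sequence 2 in the RRT trial.}\label{t:rrt}
\begin{tabular}{c|ccc}
$N_i$&$r=1$&$r=0.8$&$r=0.5$\\\hline
6&0.182&0.177&0.146\\
4&0.160&0.151&0.119\\
2&0.118&0.106&0.077
\end{tabular}
\end{table}

\subsection{A longer trial}
Table~\ref{t:long} shows a classic design with $T=24$ and $\lambda=20$. For $n=80$ and $r=0.99$, \eqref{Am} gives $A_1=8.74$, $A_2=8.08$ and $A_3=8.23$, and $m^*=2$. Sequences 1 and 23 are the most heavily used when $r=1$, yet a decay of 1\% per period removes them from the optimum. With faster decay they return. Thompson et al.\ (2017) found that observations outside the rollout are not worthwhile in an optimized design with exchangeable correlation. This example shows that they can be worthwhile under decay.

\begin{table}[ht]
\centering
\caption{Optimal percentages $100k_\ell^*$ on selected sequences, for $T=24$ and $\lambda=20$.}\label{t:long}
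\begin{tabular}{cc|ccccc}
$n$&$r$&$\ell=1$&2&3&4&12\\\hline
5&1&12.5&3.6&3.6&3.6&3.6\\
5&0.8&28.4&5.2&3.7&2.8&0.8\\
80&1&6.7&4.1&4.1&4.1&4.1\\
80&0.99&0&2.8&7.8&6.2&4.1\\
80&0.8&12.5&8.1&6.1&4.9&1.6
\end{tabular}
\end{table}

\section{Some practical considerations}
In the scheme of Theorem~\ref{th:size}, a cluster can be randomized as soon as its own size is known. However, the numbers on the sequences are random, and with few clusters the bounds in (a) and (b) are some way apart. For the RRT trial their ratio is $28/22$. In a small trial, or where the workload at each step must be known in advance, Theorem~\ref{th:blind} is likely to be more useful. In either case $\J^{-1}$ is a benchmark: if it exceeds the variance needed, no restriction of the randomization will deliver that variance with a randomization-unbiased estimator.

\section{Extension to closed-cohort SWDs}\label{s:coh}
When the same individuals are measured in every period, take $\Sigma=\sigma_e^2I_T+\omega^2\Phi(r')$, where $\omega^2$ is the variance of the individual effects and $0\le r'\le1$. Constant individual effects correspond to $r'=1$. This matrix is decaying, so Theorems~\ref{th:gen}, \ref{th:size} and \ref{th:blind} apply unchanged. They also cover the proportional decay model of Li (2020), in which $G$ and $\Sigma$ are both multiples of $\Phi(r)$. If $G=\tau^2\Phi(r)$ and $r'=r\in(0,1)$, then Theorem~\ref{th:exp} holds with $\gamma=(n\tau^2+\omega^2)/\sigma_e^2$.

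\section{Discussion}\label{s:disc}
The exchangeable optimum has three notable features: it has no gaps, it uses the outermost sequences, and its inner proportions are equal. The first holds for every mixture of geometric decays. The second can fail, although $m^*$ never exceeds $T/4$. Under exponential decay the third is replaced by \eqref{inner}.

The results for unequal clusters concern randomized designs. They do not identify the single allocation which maximizes \eqref{info} under decay. That allocation may have precision greater than $\J$, at the price of relying on a common time trend. Nor has equal allocation of clusters to sequences been imposed. The designs are locally optimal, in that they need values for $G$ and $\Sigma$, and Table~\ref{t:long} suggests trying several values of $r$. Treatment effects which vary with exposure, and cluster sizes which vary between periods, are not covered.

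\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\item Chapman, D.G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 581--586.
\item Curtis, E.B., Ingerman, D. and Morrow, J.A. (1998). Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.} 283, 115--150.
\item Girling, A.J. (2018). Relative efficiency of unequal cluster sizes in stepped wedge and other trial designs under longitudinal or cross-sectional sampling. \emph{Stat. Med.} 37, 4652--4664.
\item Girling, A.J. and Hemming, K. (2016). Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. \emph{Stat. Med.} 35, 2149--2166.
\item Godambe, V.P. and Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Ann. Math. Statist.} 36, 1707--1722.
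\item Harrison, L.J., Chen, T. and Wang, R. (2020). Power calculation for cross-sectional stepped wedge cluster randomized trials with variable cluster sizes. \emph{Biometrics} 76, 951--962.
\item Hooper, R. and Copas, A.J. (2021). Optimal design of cluster randomised trials with continuous recruitment and prospective baseline period. \emph{Clin. Trials} 18, 147--157.
\item Hooper, R. and Girling, A. (2026). Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637.
\item Hooper, R., Quintin, O. and Kasza, J. (2024). Efficient designs for three-sequence stepped wedge trials with continuous recruitment. \emph{Clin. Trials}, doi:10.1177/17407745241251780.
\item Hussey, M.A. and Hughes, J.P. (2007). Design and analysis of stepped wedge cluster randomized trials. \emph{Contemp. Clin. Trials} 28, 182--191.
\item Kasza, J., Hemming, K., Hooper, R., Matthews, J.N.S. and Forbes, A.B. (2019). Impact of non-uniform correlation structure on sample size and power in multiple-period cluster randomised trials. \emph{Stat. Methods Med. Res.} 28, 703--716.
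\item Lawrie, J., Carlin, J.B. and Forbes, A.B. (2015). Optimal stepped wedge designs. \emph{Statist. Probab. Lett.} 99, 210--214.
\item Li, F. (2020). Design and analysis considerations for cohort stepped wedge cluster randomized trials with a decay correlation structure. \emph{Stat. Med.} 39, 438--455.
\item Li, F., Turner, E.L. and Preisser, J.S. (2018). Optimal allocation of clusters in cohort stepped wedge designs. \emph{Statist. Probab. Lett.} 137, 257--263.
\item Matthews, J.N.S. (2020). Highly efficient stepped wedge designs for clusters of unequal size. \emph{Biometrics} 76, 1167--1176. arXiv:1811.05359.
\item Moerbeek, M. (2023). Optimal allocation of clusters in stepped wedge designs with a decaying correlation structure. \emph{PLoS ONE} 18, e0289275.
\item Pain, S. and Singh, S.P. (2026). Optimal cohort staircase designs. arXiv:2609.13740.
\item Picard, J.C. and Ratliff, H.D. (1975). Minimum cuts and related problems. \emph{Networks} 5, 357--370.
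\item Robinson, P.M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\item Thompson, J.A., Fielding, K., Hargreaves, J. and Copas, A. (2017). The optimal design of stepped wedge trials with equal allocation to sequences and a comparison to other trial designs. \emph{Clin. Trials} 14, 639--647.
\item Trench, W.F. (1964). An algorithm for the inversion of finite Toeplitz matrices. \emph{J. SIAM} 12, 515--522.
\item Watson, S.I., Girling, A. and Hemming, K. (2023). Optimal study designs for cluster randomised trials: an overview of methods and results. \emph{Stat. Methods Med. Res.} 32, 2135--2157.
\item Wu, E. and Gagnon-Bartsch, J.A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42, 458--488.
\item Xiong, R., Athey, S., Bayati, M. and Imbens, G. (2024). Optimal experimental design for staggered rollouts. \emph{Management Sci.} 70, 5317--5336.
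\item Zhan, Z., de Bock, G.H. and van den Heuvel, E.R. (2018). Optimal unidirectional switch designs. \emph{Stat. Med.} 37, 3573--3588.
\end{list}}

\newpage
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendices}
Throughout, $q_{jk}=-M_{jk}$ for $j\ne k$, and $\kappa=M1$ is the vector of row sums. Other auxiliary symbols are local to the proof in which they appear. Every $M\in\mathscr M$ is unchanged when time is reversed, so
\begin{equation}\label{dab}
d(a,b)=d(T-b,T-a)=\sum_{j,k=a+1}^bM_{jk},\qquad 0\le a\le b\le T .
\end{equation}

\section*{Appendix A: {\large the inverse of a decaying matrix}}
\subsection*{Inequalities from a planar network}
\begin{lemma}\label{l:net}
Let $V$ be positive definite and decaying, and let $M=V^{-1}$. Then
\begin{enumerate}
\item[(i)] $q_{jk}\ge0$ and $\kappa_j\ge0$;
\item[(ii)] $q_{ik}\kappa_j\le q_{jk}\kappa_i$ and $q_{ik}\kappa_j\le q_{ij}\kappa_k$ whenever $i<j<k$;
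\item[(iii)] $q_{t,t-j}\le q_{t,t+j}$ whenever $t\ge\frac12(T+1)$ and $1\le j\le T-t$.
\end{enumerate}
\end{lemma}
Once the network has been constructed, (ii) is an instance of the sign rule for circular minors of Curtis et al.\ (1998). A direct proof is included.

\begin{proof}
The inequalities are preserved under limits. We may therefore suppose that $\nu$ has mass $\nu_0>0$ at zero, masses $\nu_s>0$ at $L\ge1$ distinct points $r_s\in(0,1)$, and no other mass. With $\xi=2-2\cos\omega$, the spectral density $\sum_jc_{|j|}e^{\mathrm ij\omega}$ is
\[
f_0(\xi)=R_0+\sum_{s=1}^L\frac{a_s}{\xi+b_s},\qquad
R_0=\nu_0,\quad a_s=\frac{\nu_s(1-r_s^2)}{r_s},\quad b_s=\frac{(1-r_s)^2}{r_s}.
\]

\emph{A continued fraction.} Put $p=f_0-R_0$, $\widetilde p=\sum a_sb_s/(\xi+b_s)$ and $\Gamma_1=1/\sum a_s$. Then $\Gamma_1(\xi p+\widetilde p)=1$, so
\[
f_0=R_0+\frac{1}{\Gamma_1\xi+1/f_1},\qquad f_1=\frac{p}{\Gamma_1\widetilde p}.
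\]
The function $f_1$ has a positive limit $R_1$ at infinity. Its poles are the $L-1$ zeros of $\widetilde p$, which are simple and negative. At these zeros $p=1/(\Gamma_1\xi)<0$ and $\widetilde p\,'<0$, so the residues are positive. Thus $f_1$ has the same form as $f_0$ with one pole fewer. Repeating the step gives Stieltjes' expansion $f_{s-1}=R_{s-1}+(\Gamma_s\xi+1/f_s)^{-1}$, $s=1,\ldots,L$, with $f_L=R_L$ and all the constants positive.

\emph{The network.} Take vertices $(t,s)$ with $t\in\mathbb Z$ and $0\le s\le L+1$. Join $(t,s)$ to $(t,s+1)$ by a resistance $R_s$ for $0\le s\le L$. Join $(t,s)$ to $(t+1,s)$ by a conductance $\Gamma_s$ for $1\le s\le L$. Row $L+1$ is held at potential zero, and $(1,0),\ldots,(T,0)$ are called terminals. The graph is planar, and each vertex of row 0 has just one neighbour.

Inject currents $w_1,\ldots,w_T$ at the terminals. Fourier transformation in $t$ turns Kirchhoff's equations into those of a ladder with input resistance $f_0(\xi)$. Their solution is continuous in $\omega$. Inverting it gives a potential $U$ which tends to zero as $|t|\to\infty$, is harmonic except at the terminals and on row $L+1$, and equals $Vw$ on the terminals. So for any $y\in\mathbb R^T$ there is such a potential with terminal values $y$, and
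\begin{equation}\label{ohm}
(My)_t=\{y_t-U(t,1)\}/R_0 .
\end{equation}

\emph{Part (i).} Let $y$ be the $k$th unit vector. The maximum principle gives $U\ge0$, and $U>0$ on rows $1,\ldots,L$ because these are connected. By \eqref{ohm}, $q_{jk}=U(j,1)/R_0>0$. Taking $y=1$ gives $U\le1$, and so $\kappa_j\ge0$.

\emph{Part (ii).} If the first inequality fails, choose $\epsilon$ with $\kappa_i/q_{ik}<\epsilon<\kappa_j/q_{jk}$. Let $y_k=1+\epsilon$ and let the other $y_t$ be 1. Then $(My)_i<0<(My)_j$, so $U(i,1)>1>U(j,1)$.

The component of $\{U>1\}$ containing $(i,1)$ is finite. By the maximum principle it contains a vertex at which $U$ is not harmonic, and this can only be $(k,0)$. Hence a simple path in rows $1,\ldots,L$ joins $(i,1)$ to $(k,1)$, with $U>1$ along it. Extend this path to $(i,0)$ and $(k,0)$, and close it by the straight segment between them. The resulting curve encloses $(j,1)$, encloses no vertex of row $L+1$, and has $U\ge1$ at all its vertices.

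By planarity, the component of $\{U<1\}$ containing $(j,1)$ lies inside the curve. It is therefore finite, $U$ is harmonic on it, and $U\ge1$ at all adjacent vertices outside it. This contradicts the minimum principle. The second inequality follows by reversing time.

\emph{Part (iii).} Let $y$ be the $t$th unit vector, and put $Z(j,s)=U(t+j,s)-U(t-j,s)$ for $j\ge0$. This vanishes at $j=0$, on row $L+1$ and at infinity. Since $T-t\le t-1$, it is harmonic at all other vertices except those with $s=0$ and $1\le j\le t-1$. At those vertices $Z=U(t+j,0)\ge0$. Hence $Z\ge0$ everywhere, and $Z(j,1)\ge0$ is the required inequality.
\end{proof}

\subsection*{Concavity of $d$}
\begin{lemma}\label{l:conc}
Let $M\in\mathscr M$. Then every $\kappa_j>0$, and for $0\le a<b\le T-1$
\[
\Delta=d(a,b+1)-2d(a,b)+d(a,b-1)\le0 ,
\]
with strict inequality when $b=a+1$.
\end{lemma}

\begin{proof}
By linearity it is enough to take $M=V^{-1}$, with $V$ decaying and $c_1>0$. Put $v=1/M_{11}$ and $\pi_j=vq_{1,j+1}\ge0$ for $1\le j\le T-1$. Let $\Pi_j=\pi_1+\cdots+\pi_j$, with $\Pi_0=0$.

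Deleting the first period from $V$ leaves the same matrix as deleting the last. Equating the two partitioned-matrix expressions for the inverse of that matrix gives the identity of Trench (1964),
\begin{equation}\label{trench}
M_{j+1,k+1}-M_{jk}=(\pi_j\pi_k-\pi_{T-j}\pi_{T-k})/v,\qquad 1\le j,k\le T-1 .
\end{equation}
Now $\kappa_1=(1-\Pi_{T-1})/v$, $M_{j+1,1}=-\pi_j/v$ and $M_{jT}=-\pi_{T-j}/v$. Summing \eqref{trench} over $k$ therefore gives $\kappa_{j+1}-\kappa_j=\kappa_1(\pi_{T-j}-\pi_j)$. If $\kappa_1$ were zero then $M1=0$, which is impossible. Thus $\kappa_1>0$ and $\Pi_{T-1}<1$, and
\[
\kappa_{a+1}\ge\kappa_1(1-\Pi_a)>0 .
\]
Apply Lemma~\ref{l:net}(ii) to the periods $1,a+1,b+1$ to obtain
\begin{equation}\label{key}
q_{a+1,b+1}\ge\pi_b(1-\Pi_a)/v .
\end{equation}
When $a=0$ this holds with equality by definition.

From \eqref{dab},
\[
\Delta=(M_{b+1,b+1}-M_{bb})+2\sum_{k=a+1}^{b-1}(M_{k+1,b+1}-M_{kb})-2q_{a+1,b+1}.
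\]
Using \eqref{trench} and then \eqref{key},
\[
\Delta\le\frac{2\pi_b(\Pi_b-\Pi_a)}{v}-2q_{a+1,b+1}\le-2q_{a+1,b+1}\frac{1-\Pi_b}{1-\Pi_a}\le0 .
\]

For strictness we need $q_{b,b+1}>0$. Since $V_{b,b+1}>0$, the matrix $M$ is not block diagonal with a break after period $b$. So $q_{ik}>0$ for some $i\le b<k$. As all the row sums are positive, the first inequality of Lemma~\ref{l:net}(ii) gives $q_{bk}>0$, and the second then gives $q_{b,b+1}>0$.
\end{proof}

\section*{Appendix B: {\large proof of Theorem~\ref{th:gen}}}
\subsection*{Uniqueness and the conditions for a maximum}
If $\sum y_\ell=0$ and $y\ne0$, then
\begin{equation}\label{neg}
y^T\Xi y=-\Big(\sum y_\ell D_\ell\Big)^TM\Big(\sum y_\ell D_\ell\Big)<0,
\end{equation}
because the $D_\ell$ are affinely independent. So $\V_M$ is strictly concave and has a unique maximizer, which is symmetric by \eqref{dab}. Write $\V^*>0$ for the maximum and $\bar d(b)=\sum_ak_a^*d(a,b)$. The Kuhn--Tucker conditions are that $\bar d(b)\le2\V^*$ for every permitted $b$, with equality when $k_b^*>0$. Since $\bar d(b)=(D_b-F^*)^TM(D_b-F^*)+\V^*$, it follows that
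\begin{equation}\label{equiv}
(D_b-F^*)^TM(D_b-F^*)=\V^*\qquad\text{when }k_b^*>0 .
\end{equation}

\subsection*{There are no gaps}
Suppose that sequences $a$ and $a'\ge a+2$ are used, and none between them. Let $a<b<a'$. By Lemma~\ref{l:conc} and \eqref{dab}, the second difference of $d(c,\cdot)$ at $b$ is non-positive for every used sequence $c$. It is negative for $c=a$ and $b=a+1$. So $\bar d$ is concave on $a,\ldots,a'$, is not linear there, and equals $2\V^*$ at both ends. It must then exceed $2\V^*$ in between, which is a contradiction. By symmetry the support is $m^*,\ldots,T-m^*$ for some $m^*<T/2$.

\subsection*{Showing that $m^*\le T/4$}
Put $h_t=\sum_k\sgn(k-t)M_{tk}$, so that $\sum h_t=0$. The probability of being treated in both periods $j$ and $k$ is $F_{\min(j,k)}$. Hence, with $x=2F-1$,
\begin{equation}\label{xform}
\V_M=(h+\kappa)^TF-F^TMF=\tfrac14(1^TM1+2h^Tx-x^TMx).
\end{equation}
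From now on $x$ denotes the optimal value. It is non-decreasing and odd in $z_t$, and $x_t=1$ exactly when $t>T-m^*$. Moving probability between sequences $T-t$ and $T-t+1$ alters only $F_t$. Therefore
\begin{align}
(h-Mx)_t&=0&&\text{for }m^*<t\le T-m^*,\label{free}\\
(h-Mx)_t&\ge0&&\text{for }t=T-m^*+1,\text{ if }m^*>m_0.\label{edge}
\end{align}

If $m^*=m_0$ there is nothing to prove. Otherwise take $t=T-m^*+1$. Using $M_{tt}=\kappa_t+\sum_{j\ne t}q_{tj}$, inequality \eqref{edge} gives
\[
\kappa_t+\sum_{j>t}q_{tj}\le\sum_{j<t}q_{tj}x_j\le\sum_{(T+1)/2<j<t}q_{tj}.
\]
The first sum has $m^*-1$ terms and the last has $\lfloor T/2\rfloor-m^*$. Parts (i) and (iii) of Lemma~\ref{l:net} extend to $\mathscr M$ by linearity, and $\kappa_t>0$. So the last sum must have more terms than the first, which gives $m^*\le T/4$.

\subsection*{Identifying $m^*$}
Let $m\le T/4$. By \eqref{neg}, $\Xi_{(m)}$ is negative definite on a subspace of codimension one. Also $1^T\Xi_{(m)}1>0$, so $\Xi_{(m)}$ is non-singular. A Lagrange multiplier shows that $K_{(m)}$ is the unique maximizer of $K^T\Xi_{(m)}K$ over real vectors with sum 1, and that the maximum is $(1^T\Xi_{(m)}^{-1}1)^{-1}$.

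As $K^*$ is positive on its support, it equals $K_{(m^*)}$ there. If $K_{(m)}$ were positive for some $m_0\le m<m^*$, it would be a permitted design at least as good as $K^*$. This contradicts uniqueness.\qed

\section*{Appendix C: {\large proof of Theorem~\ref{th:exp}}}
\subsection*{Evaluating $M$ and $h$}
Rescale so that $M=(I_T+\gamma\Phi)^{-1}=I_T-H$, where $H=\gamma(\Phi^{-1}+\gamma I_T)^{-1}$. Define
\[
(\mathcal L_sy)_t=2y_t\cosh s-y_{t-1}-y_{t+1},
\]
so that $\mathcal L_\mu=\mathcal L_\alpha+g$. The tridiagonal matrix $2\sinh\alpha\,\Phi^{-1}$ is $\mathcal L_\alpha$ with the boundary conditions
\begin{equation}\label{bc}
y_0=ry_1,\qquad y_{T+1}=ry_T .
\end{equation}
Hence $H=g\mathcal L_\mu^{-1}$ under the same conditions.

The sequences $u_t$ and $v_t=u_{T+1-t}=\cosh(\psi-\mu z_t)$ are annihilated by $\mathcal L_\mu$. By the choice of $\vartheta$ they satisfy the first and second of \eqref{bc} respectively. Also $u_{t+1}v_t-u_tv_{t+1}=\sinh\mu\sinh2\psi$. Therefore
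\begin{equation}\label{green}
H_{jk}=\frac{g\,u_jv_k}{\sinh\mu\,\sinh2\psi},\qquad j\le k .
\end{equation}
Now $h_t=\sum_{k<t}H_{kt}-\sum_{k>t}H_{tk}$, and
\[
\sum_{k=1}^{t-1}u_k+\tfrac12u_t=\frac{\cosh(\mu/2)\sinh(\psi+\mu z_t)-\sinh\vartheta}{2\sinh(\mu/2)}.
\]
This and its mirror image give
\begin{gather}
h_t=b_1\sinh(2\mu z_t)+b_2\sinh(\mu z_t),\label{hform}\\
b_1=\frac{\chi}{\sinh2\psi},\qquad b_2=\frac{2b_1\sinh\vartheta\sinh\psi}{\cosh(\mu/2)}.\nonumber
\end{gather}
Since $\phi(\mu)=(1+r)\sinh(\mu/2)\cosh\psi/\cosh\vartheta$, we have $b_2\phi(\mu)=\chi(1-r)$. Use \eqref{hform} to define $h_t$ for every integer $t$. Then
\begin{equation}\label{Lh}
\mathcal L_\mu h=-2b_1(\cosh2\mu-\cosh\mu)\sinh(2\mu z)=\mathcal L_\alpha\{B\sinh(2\mu z)\}.
\end{equation}

\subsection*{The form of the optimum}
Extend $Hx$ to $t=0$ and $t=T+1$ by \eqref{bc}, and put $y=Hx+h$. For $1\le t\le T$,
\[
y-x=h-Mx,\qquad \mathcal L_\mu y=gx+\mathcal L_\mu h .
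\]
By \eqref{free}, $y=x$ for $m^*<t\le T-m^*$, and so $\mathcal L_\alpha y=\mathcal L_\mu h$ on that range. As $y$ is odd in $z_t$, \eqref{Lh} shows that, for some constant $A$, it agrees with
\[
S_t=A\sinh(\alpha z_t)+B\sinh(2\mu z_t)
\]
for $m^*\le t\le T-m^*+1$.

The second difference of $S$ is $2(\cosh\alpha-1)S_t-(\mathcal L_\mu h)_t$, which is positive whenever $z_t>0$ and $S_t>0$. Let $t_0$ be the first period with $z_t>0$. Theorem~\ref{th:gen} gives $t_0\le T-m^*$ and $S_{t_0}=x_{t_0}>0\ge S_{t_0-1}$. By induction, $S$ is positive, increasing and strictly convex for $t\ge t_0$. If $m^*>m_0$, then \eqref{edge} gives $S_{T-m^*+1}\ge1$. Consequently
\begin{equation}\label{signs}
S_t=x_t<1\quad(t_0\le t\le T-m^*),\qquad S_t\ge1\quad(T-m^*<t\le T-m_0).
\end{equation}
This is \eqref{closed}, apart from the value of $A$. Equation \eqref{inner} follows from $k^*_\ell=\frac12(x_{\ell+1}-x_\ell)$, and its monotonicity follows from the convexity of $S$.

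\subsection*{Evaluating $A$}
Put $Z=S-y$. It vanishes at $t=T-m^*$ and $t=T-m^*+1$, and $\mathcal L_\mu Z=g(S-1)$ for $T-m^*<t\le T$. Multiplying by $v_t$ and summing by parts gives
\[
g\sum_{t=T-m^*+1}^Tv_t(S_t-1)=-v_T(Z_{T+1}-rZ_T).
\]
Because $Hx$ satisfies \eqref{bc}, and $b_1-B=\eta b_1$,
\[
Z_{T+1}-rZ_T=A\phi(\alpha)-\eta b_1\phi(2\mu)-\chi(1-r).
\]
Thus $f_{m^*}(A)=0$, where
\begin{align*}
f_m(a)={}&u_1\{a\phi(\alpha)-\eta b_1\phi(2\mu)-\chi(1-r)\}\\
&+g\sum_{t=T-m+1}^Tv_t\{a\sinh(\alpha z_t)+B\sinh(2\mu z_t)-1\}.
\end{align*}
For $m_0\le m\le T/4$, this is a strictly increasing linear function of $a$ whose zero is $A_m$. By \eqref{signs}, $f_m(A)\le f_{m^*}(A)=0$, with strict inequality if $m>m^*$. Hence $A=A_{m^*}\le A_m$, again strictly if $m>m^*$.\qed

Criterion \eqref{thresh} follows from \eqref{signs}, because $A_{m_0}\ge A$, with equality when $m^*=m_0$.

\subsection*{Long trials}
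Equation \eqref{green} can be written
\[
H_{jk}=\frac{g\,[\cosh(2\psi-\mu|j-k|)+\cosh\{\mu(z_j+z_k)\}]}{2\sinh\mu\,\sinh2\psi}.
\]
Its absolute differences from $ge^{-\mu|j-k|}/(2\sinh\mu)$ have a sum over $j,k$ which is bounded as $T\to\infty$. The latter kernel sums to $\chi<1$ over all lags. So $d(a,b)=(1-\chi)|a-b|+O(1)$, uniformly in $a$ and $b$, and the maximum of $\V_M$ is asymptotically $(1-\chi)T/4$. In the design for $r=1$, the distribution of $\ell/T$ tends to the uniform, which gives $(1-\chi)T/6$. The ratio is $2/3$.

\section*{Appendix D: {\large clusters of unequal size}}
\subsection*{Proof of Theorem~\ref{th:size}}
Write $\bar X_i=\expect(X_i)$, and let $K_i$ be the distribution of the sequence of cluster $i$.

\emph{Part (a).} We use the method of Chapman and Robbins (1951). Change $\theta$ to $\theta+\epsilon$ and each $\beta_i$ to $\beta_i-\epsilon\bar X_i$. Given the allocation, the mean of $Y_i$ changes by $\epsilon(X_i-\bar X_i)$. The likelihood ratio $\Lambda$ for the allocation and the responses together therefore has $\expect(\Lambda)=1$ and
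\[
\expect(\Lambda^2)=\expect\exp(\epsilon^2Q),\qquad Q=\sum_i(X_i-\bar X_i)^TM_i(X_i-\bar X_i).
\]
We may assume that $\var(\widetilde\theta)$ is finite. Unbiasedness gives $\cov(\widetilde\theta,\Lambda)=\epsilon$, so $\epsilon^2\le\var(\widetilde\theta)\{\expect\exp(\epsilon^2Q)-1\}$. As $Q$ is bounded, letting $\epsilon\to0$ gives $\var(\widetilde\theta)\,\expect(Q)\ge1$. Finally $\expect(Q)=\sum\V_{M_i}(K_i)\le\J$, with equality only if every $K_i=K_i^*$.

\emph{Part (b).} In the ordering of non-negative definite matrices, $M(n)$ increases with $n$, while $M(n)/n=(nG+\Sigma)^{-1}$ decreases. With $N_{\max}=\max N_i$, it follows that
\[
M_j\succeq(N_j/N_{\max})M(N_{\max})\succeq(N_j/N_{\max})M_i .
\]
Writing $M_{-i}=M_+-M_i$, summation and inversion give
\begin{equation}\label{lev}
M_+^{-1}\preceq p_{\max}M_i^{-1},\qquad M_{-i}^{-1}\preceq\frac{p_{\max}}{1-p_{\max}}M_i^{-1}.
\end{equation}
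For vectors $y_1,\ldots,y_C$ write $y_{(i)}=M_{-i}^{-1}\sum_{j\ne i}M_jy_j$. Put $w_i=M_i(X_i-\bar X_i)$ and
\begin{equation}\label{est}
\widetilde\theta=\theta_0+\J^{-1}\sum_iw_i^T\{Y_i-Y_{(i)}-\theta_0(X_i-X_{(i)})\}.
\end{equation}
Each $w_i$ has mean zero and is independent of the errors and of the other allocations. Also $\sum\expect(w_i^TX_i)=\J$. Hence $\expect(\widetilde\theta)=\theta$ under \eqref{wide}.

By \eqref{equiv}, $\sum w_i^T(X_i-\bar X_i)=\J$ for every allocation that can occur. So, under \eqref{model},
\begin{gather*}
\J(\widetilde\theta-\theta)=U_1+(\theta-\theta_0)U_2,\\
U_1=\sum w_i^T(e_i-e_{(i)}),\qquad U_2=\sum w_i^T(\bar X_i-X_{(i)}).
\end{gather*}
Given the errors, the terms of $U_1$ are independent with mean zero. By \eqref{lev},
\[
\expect(U_1^2)=\sum_i\expect\{w_i^T(M_i^{-1}+M_{-i}^{-1})w_i\}\le\J/(1-p_{\max}),
\]
which proves (b).

\emph{Part (c).} Here $\J$ is of order $C$ and $p_{\max}=O(C^{-1})$. The variables $U_1$ and $U_2$ are uncorrelated, because $U_1$ has mean zero given the allocation. The terms of $U_2$ are uniformly bounded. Each is the product of $w_i$ with a constant vector plus a sum of centred contributions of size $O(C^{-1})$ from the other clusters. In the expected product of terms $i\ne j$, only the contribution of $j$ to the first and of $i$ to the second survives, and this is $O(C^{-2})$. So $\expect(U_2^2)=O(C)$, and
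\begin{equation}\label{mse}
\var(\widetilde\theta)\le\{(1-p_{\max})\J\}^{-1}+(\theta-\theta_0)^2O(C^{-1}).
\end{equation}

Apply \eqref{est} with $\theta_0=0$ to the first $\lceil\sqrt C\rceil$ clusters. This gives an unbiased estimate with variance $O(C^{-1/2})$. Then apply \eqref{est} to the remaining clusters, using that estimate as $\theta_0$. At each stage $\J$ and $p_{\max}$ refer to the clusters used. Under \eqref{wide} the result is integrable and is unbiased given the first stage, so it is randomization-unbiased. By \eqref{mse} its variance under \eqref{model} is at most $\J^{-1}\{1+O(C^{-1/2})\}$, where $\J$ now refers to the whole trial. The formula for $\expect(U_1^2)$ shows that the variance is also at least $\J^{-1}$.

\emph{Part (d).} Expression \eqref{info} is a non-negative definite quadratic form in the independent vectors $X_i$. Its expectation is its value at the means plus $\sum_i\expect\{w_i^T(M_i^{-1}-M_+^{-1})w_i\}$. By \eqref{lev}, this is at least $(1-p_{\max})\J$.\qed

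\subsection*{Proof of Theorem~\ref{th:blind}}
Let $\Omega=\mathrm{diag}(N_i^{-1})$. Let the columns of $P$ be an orthonormal basis for the contrasts among the clusters, chosen so that $P^T\Omega P$ is diagonal. The cofactor formula for an inverse, applied in the basis $(P,C^{-1/2}1)$, gives
\[
\det(xI-P^T\Omega P)=C^{-1}\det(xI-\Omega)\sum_i(x-N_i^{-1})^{-1}.
\]
So the diagonal elements of $P^T\Omega P$ are the $\widetilde n_j^{-1}$.

Eliminating $\beta$ from \eqref{model} leaves the $C-1$ vectors $\sum_iP_{ij}Y_i$. These are uncorrelated, with dispersions $V(\widetilde n_j)$ and means $\theta\widetilde X_j$, where $\widetilde X_j=\sum_iP_{ij}X_i$. Hence $\I=\sum_j\widetilde X_j^TM(\widetilde n_j)\widetilde X_j$. Under the randomization, $\cov(X_i,X_{i'})=-\var(X_1)/(C-1)$ for $i\ne i'$. Therefore $\expect(\widetilde X_j\widetilde X_j^T)=C\var(X_1)/(C-1)$, and \eqref{blind} follows.

For the last assertion take $M=\widetilde M$, and let $y_t=CF_t$ be the number of clusters treated in period $t$. By \eqref{xform} we must minimize
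\[
\sum_tM_{tt}y_t^2-2\sum_{s<t}q_{st}y_sy_t-C(h+\kappa)^Ty
\]
over integers $0\le y_1\le\cdots\le y_T\le C$, with $y_1=0$ and $y_T=C$ if $m_0=1$. For $1\le i\le C$ let $\xi_{it}$ be the indicator of $y_t\ge i$. The ordering constraints become $\xi_{i+1,t}\le\xi_{it}\le\xi_{i,t+1}$, and
\begin{gather*}
y_t=\sum_i\xi_{it},\qquad y_t^2=\sum_i(2i-1)\xi_{it},\\
-2y_sy_t=\sum_{i,j}(|\xi_{is}-\xi_{jt}|-\xi_{is}-\xi_{jt}).
\end{gather*}
The objective is thus a linear function of the $\xi_{it}$ plus terms $q_{st}|\xi_{is}-\xi_{jt}|$, and $q_{st}\ge0$ by Lemma~\ref{l:net}.

Following Picard and Ratliff (1975), take a vertex for each $(i,t)$, together with a source and a sink, and let $\xi_{it}=1$ on the source side of a cut. Represent each absolute difference by a pair of opposite arcs of capacity $q_{st}$. Represent each linear term by an arc to the sink or from the source, according as its coefficient is positive or negative. Impose the ordering constraints and any fixed values by arcs of infinite capacity. The finite cuts then correspond to the designs, and their capacities equal the objective up to an additive constant.\qed

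\end{document}
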